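\documentclass[12pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Real}{\mathbb{R}}

\begin{document}

\title{\bf Efficient Strategy-proof Mechanisms on Single-crossing Domains: A Two-camp Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A seller supplies quantities $q_1,\ldots,q_n\in[0,1]$ to $n$ buyers at a joint cost $C(q)$. Each buyer has a continuous and monotone preference over payment and quantity, under which money can compensate for any change in quantity. The preference comes from a single-crossing domain and the good is normal. Quasilinearity, convexity and budget balance are not required. We ask for which cost functions Pareto efficiency and strategy-proofness are compatible on all such domains. Say that $C$ has \emph{two camps} if it is submodular after the order of some coordinates is reversed. If $C$ is lower semicontinuous and has two camps, then there is an efficient, strategy-proof and individually rational mechanism that pays no subsidies. We prove the converse for twice continuously differentiable costs with positive marginal costs that satisfy a non-degeneracy condition, which is automatic for analytic costs. If such a cost does not have two camps, then on some domains no mechanism is both efficient and strategy-proof, although payments are unrestricted and only one buyer has income effects. When $C$ is itself submodular, one mechanism maximizes the seller's profit at every profile among all efficient, strategy-proof and individually rational mechanisms.
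\end{abstract}

\section{Introduction}

We study an economy with one seller and $n$ buyers. Buyer $i$ pays $t_i$ and receives $q_i\in[0,1]$, which may be a quantity, a quality or a probability of winning. The seller incurs a cost $C(q_1,\ldots,q_n)$. If preferences are quasilinear, then the mechanisms of \citet{Vickrey}, \citet{Clarke} and \citet{Groves} are Pareto efficient and strategy-proof whatever the cost function. With income effects their construction is not available. The efficient quantities depend on the payments, and strategy-proofness makes the payments depend on the quantities chosen at other profiles.

\citet{Goswami} develops an ordinal framework for such preferences. In a single-crossing domain the preferences are ordered by the way their indifference curves cut each other. A strategy-proof mechanism for one buyer, if it has a finite range, is then a chain of bundles linked by indifferences. He points out that the chains of several buyers need not fit together. To make them fit he imposes an axiom called lower-efficiency, and he notes that it does not make the mechanism efficient. We ask when the chains can be fitted together efficiently. That is, for which technologies does the existence theorem of Vickrey, Clarke and Groves survive income effects on single-crossing domains?

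We answer this question for a normal good, assuming that money can compensate a buyer for any change in quantity. Call two buyers \emph{complements} if serving one weakly lowers the marginal cost of serving the other, and \emph{substitutes} if it weakly raises it. The cost function has \emph{two camps} if the buyers can be divided into two groups, one of which may be empty, with complements inside each group and substitutes across the groups. Our results are the following.

\begin{enumerate}
\item If $C$ is lower semicontinuous and has two camps, then on all normal single-crossing domains there is an efficient, strategy-proof and individually rational mechanism with non-negative payments (Theorem \ref{thm:exist}). The number of buyers is arbitrary, $C$ may encode hard constraints, and nothing is assumed to be smooth or convex.

\item Let $C$ be twice continuously differentiable with positive marginal costs, and let each cross derivative be either identically zero or non-zero on a dense set. Then two camps are also necessary (Theorem \ref{thm:main}). Without them, efficiency and strategy-proofness \emph{alone} are incompatible on some rich normal single-crossing domains in which all buyers but one are quasilinear.

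\item If $C$ is lower semicontinuous and all buyers are in one camp, then one of our mechanisms is optimal. At every profile it earns at least as much profit as any other efficient, strategy-proof and individually rational mechanism (Theorem \ref{thm:optimal}).

\item Among twice continuously differentiable costs with positive marginal costs, only the additively separable ones guarantee existence if either normality or single crossing is dropped (Theorem \ref{thm:beyond}).
\end{enumerate}

For an illustration let the cost be an analytic function of total output with a positive derivative, and let $n\geq 3$. Then efficient strategy-proof mechanisms exist on all normal single-crossing domains if and only if this function is \emph{concave}. Increasing returns, which are the usual obstacle to competitive equilibrium, are here the favorable case.

Two qualifications apply. As with Groves mechanisms, we do not require payments to cover the cost. Also, our domains may differ across buyers and may contain non-convex preferences, and the impossibility results use this freedom.

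Section \ref{sec:pre} contains the definitions and some examples. Section \ref{sec:main} contains the results, and Section \ref{sec:con} concludes. Appendix 1 constructs the preferences used in the impossibility results. Appendix 2 contains the proofs that are not in the text.

\subsection{Related Literature}

The closest paper is \citet{Baisa}. He considers a fixed supply of identical units and bidders with positive wealth effects. He proves that an efficient, strategy-proof and individually rational auction exists for two bidders with one-dimensional types, and he proves an impossibility theorem for multidimensional types. An earlier version, \citet{BaisaWP}, also states an impossibility theorem for more than two bidders with one-dimensional types, under requirements that include individual rationality. We take from these papers the combination of normality and single crossing, and the idea that a buyer can affect a rival's demand through the rival's payment. In our terms, an auction with two bidders has one buyer in each camp. We allow camps of any size and general costs, and our converse places no restriction on payments.

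Other existence results without quasilinearity restrict demand or the form of utility. \citet{Saitoh} treat unit demand for identical objects. \citet{Demange} and \citet{Morimoto} treat unit demand for heterogeneous objects, and \citet{Malik} treat dichotomous preferences. \citet{DLN} consider linear values with public budgets. \citet{Bergstrom} identify the preferences for which the efficient level of a public good does not depend on the distribution of income. Impossibility theorems on larger domains are in \citet{KS} and \citet{Ma}.

Incentive compatibility without quasilinearity is characterized by \citet{KMS} and \citet{Tian}. The chain of indifferences that we use is the constraint in the optimization program of \citet{Goswami}. Our comparison of maximizers adapts the argument of \citet{Topkis}, and we use the theorem of \citet{Harary} on signed graphs. The link between that theorem and the reversal of coordinates is familiar in discrete optimization, see \citet{Hansen}. For quasilinear preferences, the determination of payments by efficiency is studied by \citet{Holmstrom}, and the most profitable efficient mechanism by \citet{Krishna}.

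\section{Preliminaries}
\label{sec:pre}

The set of buyers is $N=\{1,\ldots,n\}$. A bundle is a pair $x=(t,q)\in\Real\times[0,1]$, and we write $q(x)$ for its quantity. For a preference $R$, strict preference is denoted by $P$ and indifference by $I$. Open intervals are written $]a,b[$.

\begin{defn}[Preference]
A \textbf{preference} is a complete and transitive relation $R$ on $\Real\times[0,1]$ with the following properties.
\begin{itemize}
\item \textbf{Monotonicity:} $(t,q)P(t',q)$ if $t<t'$, and $(t,q')P(t,q)$ if $q<q'$.
\item \textbf{Continuity:} upper and lower contour sets are closed.
\item \textbf{Compensation:} for every bundle $x$ and every $q\in[0,1]$ there is a payment, denoted by $W(R,x,q)$, such that $(W(R,x,q),q)\,I\,x$.
\end{itemize}
\end{defn}

\noindent The function $W(R,x,\cdot)$ describes the indifference curve through $x$. It is strictly increasing and has a closed graph, so it is continuous. For each $q$ we have $xRy$ if and only if $W(R,x,q)\leq W(R,y,q)$. The function $W(R,\cdot,q)$ is continuous, because its upper and lower level sets are contour sets. In particular $R$ is a closed relation. A preference is \textbf{quasilinear} if it is represented by $v(q)-t$ for some function $v$.

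\begin{remark}
The first two properties define the CM preferences of \citet{Goswami}, who considers non-negative payments only. A Pareto improvement may involve paying a buyer to give up some of the good. We therefore let preferences rank negative payments too, and we add the compensation property, as is usual in the study of efficiency.
\end{remark}

\begin{defn}[Single-crossing domain]
Write $R\prec R'$ if $W(R,x,q)<W(R',x,q)$ for every bundle $x$ and every $q>q(x)$. A non-empty set of preferences is a \textbf{single-crossing domain} if it is totally ordered by $\prec$. It is \textbf{rich} if, whenever $t<t'$ and $q<q'$, it contains a preference with $(t,q)I(t',q')$.
\end{defn}

\noindent This is the order in \citet{Goswami}, where it is derived from the condition that indifference curves of distinct preferences meet at most once.

\begin{lemma}\label{lem:sc}
Let $R\prec R'$.
\begin{enumerate}
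\item[(a)] Let $q(x)\geq q(y)$. Then $xRy$ implies $xR'y$, and $yR'x$ implies $yRx$.
\item[(b)] If $q\leq q(x)$, then $W(R',x,q)\leq W(R,x,q)$, with equality at $q=q(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by comparing the payment in $x$ with $W(R,y,q(x))\leq W(R',y,q(x))$. For (b), apply (a) to $y=(W(R,x,q),q)$.
\end{proof}

\begin{defn}[Normal domain]
A preference $R$ is \textbf{normal} if $xRy$ implies that $W(R,x,\cdot)-W(R,y,\cdot)$ is non-decreasing. A domain is normal if all its preferences are.
\end{defn}

\noindent In words, a buyer who is better off is willing to pay at least as much for any given increase in quantity. Quasilinear preferences are normal.

A \textbf{cost function} is a lower semicontinuous function $C:[0,1]^n\to\Real\cup\{\infty\}$ that is finite somewhere. An \textbf{outcome} is a list of bundles $x_i=(t_i,q_i)$, $i\in N$, with $C(q)<\infty$. The seller's \textbf{profit} is $\sum_i t_i-C(q)$. An outcome is \textbf{efficient} at the profile $R=(R_1,\ldots,R_n)$ if no other outcome is at least as good for every buyer and for the seller, and better for one of them.

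\begin{lemma}\label{lem:eff}
An outcome $(x_i)_{i\in N}$ is efficient at $R$ if and only if its vector of quantities maximizes the \textbf{surplus}
\[
S(q')=\sum_{i\in N}W(R_i,x_i,q_i')-C(q').
\]
In this case the seller's profit is $\max S$.
\end{lemma}

\begin{proof}
The profit from the given outcome is the value of $S$ at its quantities. An outcome with quantities $q'$ is at least as good for buyer $i$ if and only if she pays at most $W(R_i,x_i,q_i')$. If this holds for all buyers, then the profit is at most $S(q')$, with equality exactly when all buyers are indifferent.
\end{proof}

\begin{defn}[Mechanism]
Given domains $\D_1,\ldots,\D_n$, a \textbf{mechanism} $F$ assigns to each $R\in\prod_i\D_i$ an outcome with bundles $F_i(R)=(t_i(R),q_i(R))$. It is
\begin{itemize}
\item \textbf{efficient} if $F(R)$ is efficient at $R$;
\item \textbf{strategy-proof} if $F_i(R)\,R_i\,F_i(R_i',R_{-i})$ for all $R_i'\in\D_i$;
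\item \textbf{individually rational} if $F_i(R)\,R_i\,(0,0)$;
\item \textbf{without subsidies} if $t_i(R)\geq 0$;
\end{itemize}
where each condition is required for all $R$ and all $i$.
\end{defn}

Next we define the condition on costs. Let $N$ be the disjoint union of $A$ and $B$, either of which may be empty. Write $q\sqsubseteq q'$ if $q_i\leq q_i'$ for $i\in A$ and $q_i\geq q_i'$ for $i\in B$. This order makes $[0,1]^n$ a lattice, with meet $\wedge$ and join $\vee$.

\begin{defn}[Two camps]
A cost function has \textbf{two camps} if there are $A$ and $B$ as above such that
\[
C(q\wedge q')+C(q\vee q')\leq C(q)+C(q')\qquad\text{for all } q,q'.
\]
It is \textbf{submodular} if this holds with $A=N$.
\end{defn}

\begin{defn}[Smooth and non-degenerate costs]
A cost function is \textbf{smooth} if it is finite and twice continuously differentiable on $[0,1]^n$, and its partial derivatives $C_i$ are strictly positive. A smooth cost function is \textbf{non-degenerate} if each cross derivative $C_{ij}$, $i\neq j$, is either identically zero or non-zero on a dense set.
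\end{defn}

\noindent Smooth costs that are real analytic are non-degenerate. By the usual differential criterion for submodularity, a smooth cost has camps $A$ and $B$ if and only if $C_{ij}\leq 0$ for distinct buyers in the same camp and $C_{ij}\geq0$ for buyers in different camps.

\subsection{Examples of Domains and Cost Functions}

\begin{example}[Costly funds]
Let $\phi$ be continuous and strictly increasing. Let $\psi$ be a convex increasing bijection of $\Real$, such as $\psi(t)=t+\max\{t,0\}^2$. The preferences $\theta\phi(q)-\psi(t)$, $\theta>0$, form a rich single-crossing domain. The indifference curve at utility $u$ is $\psi^{-1}(\theta\phi(q)-u)$. Since $\psi^{-1}$ is concave, the domain is normal.
\end{example}

\begin{example}[One camp]
Production with increasing returns has the cost $c(\sum_i q_i)$ with $c$ concave, and a fixed cost is allowed. A shared facility whose users may receive different qualities has the cost $c(\max_i q_i)$ with $c$ continuous and non-decreasing. A pure public good has a cost that is finite only where $q_1=\cdots=q_n$. All three are submodular. So is a sum of costs of the first two kinds over overlapping groups of buyers.
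\end{example}

\begin{example}[Two camps]
Let each of two groups have a submodular cost of its own. Add congestion costs $\alpha_{ij}q_iq_j$ with $\alpha_{ij}\geq0$, or interference constraints $q_i+q_j\leq1$, for any pairs $i\in A$ and $j\in B$. The resulting cost function has two camps.
\end{example}

\section{Efficient Strategy-proof Mechanisms}
\label{sec:main}

\subsection{Existence when there are Two Camps}

\begin{theorem}\label{thm:exist}
Let the cost function $C$ have two camps, and let $\D_1,\ldots,\D_n$ be normal single-crossing domains. Then there is an efficient, strategy-proof and individually rational mechanism without subsidies.
\end{theorem}

\noindent We give the proof here, since it shows the role of the camps. When a buyer's preference moves up, the other members of her camp become weakly better off and the members of the opposite camp weakly worse off. By normality the former demand more and the latter demand less. Both income effects favor a larger quantity for the buyer who moved, and this is the direction that strategy-proofness requires.

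Fix the camps $A$ and $B$. Every surplus function is upper semicontinuous and supermodular for $\sqsubseteq$. Its maximizers form a non-empty compact sublattice, so there is a least maximizer.

\begin{lemma}\label{lem:topkis}
Let $S$ and $S'=S+D$ be surplus functions, where $D$ is real valued. Let $a$ be the least maximizer of $S$, and let $b$ be a maximizer of $S'$. If $D(a\wedge b)\leq D(a)$ or $D(b)\leq D(a\vee b)$, then $a\sqsubseteq b$.
\end{lemma}

\begin{proof}
The cost is finite at $a$ and $b$, and hence at $a\wedge b$ and $a\vee b$. In the two cases we have, respectively,
\begin{align*}
S(a)-S(a\wedge b)&\leq S'(a)-S'(a\wedge b)\leq S'(a\vee b)-S'(b)\leq0,\\
S(a)-S(a\wedge b)&\leq S(a\vee b)-S(b)\leq S'(a\vee b)-S'(b)\leq 0.
\end{align*}
Thus $a\wedge b$ maximizes $S$, and so $a\wedge b=a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
\textbf{Step 1: The mechanism on finite domains.} Let every $\D_i$ be finite. If $R_i$ is not the lowest preference in $\D_i$, let $R_i^-$ be its immediate predecessor and let $R^{[i]}=(R_i^-,R_{-i})$. We define $F(R)$ by recursion on the sum of the ranks of $R_1,\ldots,R_n$. Put
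\[
y_i(R)=\begin{cases}(0,0)&\text{if $R_i$ is lowest,}\\ F_i(R^{[i]})&\text{otherwise,}\end{cases}
\qquad W_i^R=W(R_i,y_i(R),\cdot).
\]
Let $q(R)$ be the least maximizer of $S^R(q)=\sum_iW_i^R(q_i)-C(q)$, and let $t_i(R)=W_i^R(q_i(R))$. Then $F_i(R)\,I_i\,y_i(R)$ for every $i$. Hence $S^R$ is the surplus function of the outcome $F(R)$, and $F$ is efficient by Lemma \ref{lem:eff}.

\begin{claim}\label{cl:mon}
Suppose that $R_i$ is not lowest.
\begin{enumerate}
\item[(a)] If $j\neq i$ is in the camp of $i$, then $F_j(R)\,R_j\,F_j(R^{[i]})$. If $j$ is in the other camp, then $F_j(R^{[i]})\,R_j\,F_j(R)$.
\item[(b)] If $j$ is in the camp of $i$, possibly $j=i$, then $q_j(R)\geq q_j(R^{[i]})$. If $j$ is in the other camp, then $q_j(R)\leq q_j(R^{[i]})$.
\end{enumerate}
\end{claim}

We prove both parts by induction on the sum of the ranks. Consider (a). If $R_j$ is lowest, then both bundles are indifferent to $(0,0)$. Otherwise the induction hypothesis for the profile $R^{[j]}$ and the buyer $i$ compares the bundles $y_j(R)$ and $y_j(R^{[i]})$. If $j$ is in the camp of $i$, then the first has a weakly larger quantity and is weakly preferred under $R_j^-$. By Lemma \ref{lem:sc}(a) it is weakly preferred under $R_j$. Under $R_j$ the two bundles are indifferent to $F_j(R)$ and $F_j(R^{[i]})$ respectively, which gives (a). If $j$ is in the other camp, exchange the roles of the two bundles.

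For (b), put $D_j=W_j^R-W_j^{R^{[i]}}$. By (a) and normality, $D_j$ is non-decreasing for $j\neq i$ in the camp of $i$, and non-increasing for $j$ in the other camp. Both curves that define $D_i$ pass through $F_i(R^{[i]})$. By Lemma \ref{lem:sc}(b), $D_i$ is zero at $q_i(R^{[i]})$ and non-positive below it. Therefore
\begin{equation}\label{eq:D}
\sum_jD_j(q_j)\leq\sum_jD_j\big(q_j(R^{[i]})\big)
\end{equation}
for all $q\sqsubseteq q(R^{[i]})$ if $i\in A$, and for all $q\sqsupseteq q(R^{[i]})$ if $i\in B$. If $i\in A$, apply Lemma \ref{lem:topkis} with $S=S^{R^{[i]}}$ and $S'=S^R$. Its first condition holds by \eqref{eq:D}, so $q(R^{[i]})\sqsubseteq q(R)$. If $i\in B$, apply it with $S=S^R$ and $S'=S^{R^{[i]}}$. Its second condition holds by \eqref{eq:D}, so $q(R)\sqsubseteq q(R^{[i]})$. This proves the claim.

\medskip
\noindent\textbf{Step 2: Incentives on finite domains.} Fix $i$ and $R_{-i}$. Let $R^1\prec\cdots\prec R^r$ be the preferences in $\D_i$, let $x^k=F_i(R^k,R_{-i})$, and let $x^0=(0,0)$. The quantities of $x^0,\ldots,x^r$ are non-decreasing by Claim \ref{cl:mon}(b), and $x^kI^kx^{k-1}$ by construction. Hence the payments are non-decreasing, and so they are non-negative. By Lemma \ref{lem:sc}(a), $x^kR^hx^{k-1}$ if $k\leq h$, and $x^{k-1}R^hx^k$ if $k\geq h$. By transitivity $x^hR^hx^k$ for all $k\geq0$. Thus $F$ is strategy-proof and individually rational.

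\medskip
\noindent\textbf{Step 3: Arbitrary domains.} The space
\[
K=\prod_{R}\ \prod_{i\in N}\big([0,W(R_i,(0,0),1)]\times[0,1]\big),
\]
where $R$ ranges over all profiles, is compact by Tychonoff's theorem. Let $E$ be a product of non-empty finite subsets of the domains. Let $K_E$ be the set of $F\in K$ whose restriction to $E$ is an efficient, strategy-proof and individually rational mechanism. By Steps 1 and 2, $K_E$ is non-empty.

The set $K_E$ is closed. Strategy-proofness and individual rationality are closed conditions because preferences are closed relations. Feasibility and efficiency at $R$ together say that
\[
\sum_it_i(R)-C(q(R))\geq\sum_iW(R_i,F_i(R),q_i')-C(q')\quad\text{whenever } C(q')<\infty.
\]
The left side is upper semicontinuous in $F(R)$ and the right side is continuous. Finally $K_{E'}\subseteq K_E$ if $E\subseteq E'$, so the sets $K_E$ have the finite intersection property. Any element of their intersection is a mechanism as required.
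\end{proof}

\subsection{Necessity of Two Camps}

The next theorem is our main result.

\begin{theorem}\label{thm:main}
Let $C$ be smooth and non-degenerate. The following are equivalent.
\begin{enumerate}
\item[(i)] $C$ has two camps.
\item[(ii)] For all normal single-crossing domains $\D_1,\ldots,\D_n$, there is an efficient, strategy-proof and individually rational mechanism without subsidies.
\item[(iii)] For all rich normal single-crossing domains $\D_1,\ldots,\D_n$ of which at most one contains non-quasilinear preferences, there is an efficient and strategy-proof mechanism.
\end{enumerate}
\end{theorem}

\noindent To see why (iii) implies (i), raise the quantity of a buyer $j$ step by step. Let the buyers other than $i$ and $j$ adjust efficiently, and record the marginal cost of serving $i$. We formalize this as follows.

\begin{defn}[Trace]\label{def:trace}
Let $C$ be smooth and let $i\neq j$. Write vectors of quantities as $(q_i,q_j,z)$. Choose $x\in\,]0,1[$ and $0<a_0<a_1<a_2<a_3<1$. For each $l\neq i,j$ choose a non-empty finite set $L_l\subset\,]0,1[$ and a strictly increasing function $v_l:L_l\to\Real$. Suppose that for each $k$ the function
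\[
z\mapsto\sum_{l\neq i,j}v_l(z_l)-C(x,a_k,z)
\]
has a unique maximizer $z^k$ on $\prod_{l\neq i,j}L_l$, and put $c_k=C_i(x,a_k,z^k)$. Then $(c_0,c_1,c_2,c_3)$ is a \textbf{trace} of $C$. The trace is a \textbf{reversal} if
\[
\kappa c_0>\kappa c_1>\kappa c_3>\kappa c_2\quad\text{for some }\kappa\in\{-1,1\}.
\]
\end{defn}

\begin{lemma}\label{lem:gadget}
Let $C$ be smooth.
\begin{enumerate}
\item[(a)] If $C$ has a reversal, then statement (iii) of Theorem \ref{thm:main} fails.
\item[(b)] If $C$ has a strictly monotone trace, then there are single-crossing domains on which no mechanism is efficient and strategy-proof. There are also normal domains with this property.
\end{enumerate}
\end{lemma}

\begin{proof}See Appendix 2.\end{proof}

\noindent The idea of (a) is the following, for $\kappa=1$. The first two steps of buyer $j$ raise the efficient quantity of $i$, and the third lowers it. Let $i$ have two preferences that differ mainly in the value of the increase caused by the second step. Efficiency and strategy-proofness determine the prices faced by $j$ up to a fee, which may depend on the report of $i$. When $i$ reports her higher preference, the second step becomes cheaper for $j$. If the fee absorbs much of this saving, then $j$ is poorer at the first step and less willing to take it. If it does not, then $j$ is richer at the third step and more willing to take it. Either way there is a preference of $j$ at which the higher report of $i$ obtains a smaller quantity.

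It remains to find a reversal, which is a question about the cost function alone.

\begin{lemma}\label{lem:reversal}
A smooth non-degenerate cost function without a reversal has two camps.
\end{lemma}

\begin{proof}
We show that a cycle of buyers with an odd number of substitute links produces a reversal. So does a change in the sign of $C_{ij}$ as $q_j$ varies. These two facts force the signs of all cross derivatives to be constant. See Appendix 2 for the full argument.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:exist}, (i) implies (ii). Clearly (ii) implies (iii). By Lemmas \ref{lem:gadget}(a) and \ref{lem:reversal}, (iii) implies (i).
\end{proof}

\begin{cor}\label{cor:returns}
Let $C(q)=c(\sum_iq_i)$, where $c$ is real analytic on $[0,n]$ and $c'>0$. If $n\geq3$, then efficient strategy-proof mechanisms exist on all normal single-crossing domains if and only if $c$ is concave. If $n=2$, they do so if and only if $c$ is concave or convex.
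\end{cor}

\begin{proof}
Every cross derivative equals $c''(\sum_iq_i)$. Two buyers in the same camp require $c''\leq0$, and two buyers in different camps require $c''\geq0$. If $n\geq3$, then some two buyers share a camp. Now apply Theorem \ref{thm:main}.
\end{proof}

\noindent The $n$-buyer environment of \citet{Goswami} has a hard constraint in place of a smooth cost. Our arguments apply to it as well.

\begin{cor}\label{cor:object}
Let $C(q)=0$ if $\sum_iq_i\leq1$, and $C(q)=\infty$ otherwise. Efficient strategy-proof mechanisms exist on all normal single-crossing domains if and only if $n\leq2$.
\end{cor}

\begin{proof}See Appendix 2.\end{proof}

\subsection{Optimal Efficient Mechanisms when there is One Camp}

If all buyers are complements, then a seller who has to be efficient does not need a prior in order to choose her mechanism.

\begin{theorem}\label{thm:optimal}
Let the cost function $C$ be submodular, and let $\D_1,\ldots,\D_n$ be normal single-crossing domains. There is an efficient, strategy-proof and individually rational mechanism $F^*$ without subsidies that has the following property. For every efficient, strategy-proof and individually rational mechanism $G$ and every profile $R$,
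\begin{enumerate}
\item[(a)] $G_i(R)\,R_i\,F_i^*(R)$ and $q(G_i(R))\geq q(F^*_i(R))$ for every buyer $i$;
\item[(b)] the seller's profit from $F^*(R)$ is at least her profit from $G(R)$.
\end{enumerate}
\end{theorem}

\begin{proof}
First let the domains be finite, and let $F^*$ be the mechanism from Step 1 above with $A=N$. We prove (a) by induction on the sum of the ranks. If $R_i$ is lowest, then $G_i(R)R_iy_i(R)$ by individual rationality. Otherwise the induction hypothesis and Lemma \ref{lem:sc}(a) give $G_i(R^{[i]})R_iy_i(R)$, and strategy-proofness gives $G_i(R)R_iG_i(R^{[i]})$. In both cases $G_i(R)R_iF_i^*(R)$. By normality, the surplus function of $G(R)$ is $S^R$ plus a non-decreasing function. The quantities in $G(R)$ maximize it, so Lemma \ref{lem:topkis} gives the comparison of quantities.

For arbitrary domains, add to the definition of $K_E$ in Step 3 the requirement that (a) hold for all $G$ and all $R\in E$. These are closed conditions. The set remains non-empty, because the restriction of each $G$ to $E$ is efficient, strategy-proof and individually rational. Compactness gives a mechanism $F^*$ that satisfies (a) everywhere.

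By (a), $W(R_i,G_i(R),\cdot)\leq W(R_i,F_i^*(R),\cdot)$ for all $i$. Now (b) follows from Lemma \ref{lem:eff}.
\end{proof}

\subsection{Beyond Normal Single-crossing Domains}

Both assumptions on the domains are needed as soon as the buyers interact through a smooth cost.

\begin{theorem}\label{thm:beyond}
Let $C$ be smooth. The following are equivalent.
\begin{enumerate}
\item[(i)] $C(q)=\sum_if_i(q_i)$ for some functions $f_1,\ldots,f_n$.
\item[(ii)] An efficient strategy-proof mechanism exists for all single-crossing domains, whether or not they are normal.
\item[(iii)] An efficient strategy-proof mechanism exists for all normal domains, whether or not they are single-crossing.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (i), give each buyer a best bundle $x_i$ from the compact set $\{(f_i(q),q)\mid q\in[0,1]\}$. This is strategy-proof. We have $W(R_i,x_i,\cdot)\leq f_i$ with equality at $q(x_i)$, so the outcome is efficient by Lemma \ref{lem:eff}.

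If (i) fails, then $C_{ij}(p)\neq0$ for some $i\neq j$ and some interior point $p$. Take $x=p_i$, $L_l=\{p_l\}$, and $a_0<\cdots<a_3$ close to $p_j$. The trace is strictly monotone, so (ii) and (iii) fail by Lemma \ref{lem:gadget}(b).
\end{proof}

\section{Concluding Remarks}
\label{sec:con}

With quasilinear preferences, efficiency and strategy-proofness are compatible under every technology. Among smooth non-degenerate technologies, they are compatible on all normal single-crossing domains exactly when the buyers form two camps. They are compatible on all single-crossing domains exactly when the buyers do not interact. In the two-camp case, individual rationality and the absence of subsidies come at no further cost.

We have not characterized the degenerate cost functions or general hard constraints. Nor have we determined how the answer changes if preferences must be convex, or if all buyers must have the same domain. Theorem \ref{thm:exist} applies in all of these cases, but other technologies may then admit efficient strategy-proof mechanisms too.

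\appendix
\section{Appendix 1}

We construct preferences under which only finitely many quantities can be efficient. Let $C$ be smooth, and choose $0<m\leq M$ such that $m\leq C_l\leq M$ for all $l$. Define
\[
\rho(\lambda)=\frac{m\lambda}{m\lambda+2M(1-\lambda)},\qquad \lambda\in[0,1].
\]
This is a strictly increasing continuous bijection of $[0,1]$.

Let $0=b_0<b_1<\cdots<b_r=1$ with $r\geq2$. We call $b_1,\ldots,b_{r-1}$ the \textbf{levels}. For $h=1,\ldots,r$ let the \textbf{step value} $w_h:\Real\to\,]0,\infty[$ be bounded and continuous, with $t+w_h(t)$ strictly increasing in $t$. For $u\in\Real$ define
\begin{align*}
W_u(b_0)&=u,\qquad W_u(b_h)=W_u(b_{h-1})+w_h\big(W_u(b_{h-1})\big),\\
W_u\big((1-\lambda)b_{h-1}+\lambda b_h\big)&=(1-\rho(\lambda))\,W_u(b_{h-1})+\rho(\lambda)\,W_u(b_h).
\end{align*}
The number $W_u(q)$ is continuous and strictly increasing in $u$ and in $q$, and $W_u(q)-u$ is bounded. Hence each bundle $(t,q)$ satisfies $t=W_u(q)$ for exactly one $u$. Ranking bundles by $-u$ defines a preference whose indifference curves are the functions $W_u$. We call it a \textbf{step preference}. It is quasilinear if all step values are constant. We call it \textbf{confined} if the two outer step values are constants with
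\[
w_1>M\qquad\text{and}\qquad w_r<m(1-b_{r-1}).
\]

\begin{lemma}\label{lem:step}
\begin{enumerate}
\item[(a)] A step preference with non-increasing step values is normal.
\item[(b)] If two step preferences $R,R'$ have the same levels and $w_h(t)<w'_h(t)$ for all $h$ and $t$, then $R\prec R'$.
\item[(c)] If buyer $l$ has a confined step preference, then in every maximizer of every surplus function her quantity is one of her levels.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $u<u'$, then $w_h(W_u(b_{h-1}))\geq w_h(W_{u'}(b_{h-1}))$. Hence $W_u-W_{u'}$ is non-decreasing on each $[b_{h-1},b_h]$.

(b) Let $D$ be an indifference curve of $R'$ minus an indifference curve of $R$. Since $t+w_h(t)$ is increasing and $w_h<w_h'$, the inequality $D(b_{h-1})\geq0$ implies $D(b_h)>0$. Suppose $D(q)=0$ with $b_{h-1}\leq q<b_h$. The interpolation formula then gives $D(b_{h-1})\leq0<D(b_h)$. So $D$ is positive on $]q,b_h]$, and by induction on all of $]q,1]$.

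(c) Fix the quantities of the other buyers. Let $w>0$ be the increase in the indifference curve of $l$ from $b_{h-1}$ to $b_h$, and let $\Delta$ be the increase in cost. At the point with parameter $\lambda\in\,]0,1[$ the cost has increased by $\mu\Delta$, where
\[
1>\mu\geq\frac{m\lambda}{m\lambda+M(1-\lambda)}>\rho(\lambda).
\]
The surplus at this point minus the surplus at $b_{h-1}$ is
\[
\rho(\lambda)w-\mu\Delta<\mu(w-\Delta)\leq\max\{0,w-\Delta\}.
\]
Thus one of the end points gives a strictly larger surplus. Finally, by the bounds on the outer step values, $b_1$ gives a larger surplus than $0$, and $b_{r-1}$ gives a larger surplus than $1$.
\end{proof}

\section{Appendix 2}

\noindent\textbf{Proof of Lemma \ref{lem:gadget}:} We use the notation of Definition \ref{def:trace}. In case (a), $\kappa$ is the sign in the definition of a reversal. In case (b), choose $\kappa\in\{-1,1\}$ so that $\kappa c_0>\kappa c_1>\kappa c_2>\kappa c_3$. In both cases the numbers $c_k$ are positive and distinct. The construction has one more parameter $\sigma\in\{-1,1\}$, which we choose in Step 6. All preferences in Steps 1 and 2 are confined step preferences.

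\medskip
\noindent\textbf{Step 1: The buyers other than $j$.} Each buyer $l\neq i,j$ has a single quasilinear preference. Its levels are $L_l$, and its values on $L_l$ are given by $v_l$ up to an additive constant.

For small $\eta>0$ give buyer $i$ the four levels $x_k=x-\eta c_k$, with values $v^0(x_k)=-\eta c_k^2/2$. Since all $c_k$ are positive, the value is strictly increasing in the level. For $h,k\in\{0,1,2,3\}$,
\[
v^0(x_h)-C(x_h,a_k,z^k)=-C(x,a_k,z^k)+\frac{\eta}{2}\big(c_k^2-(c_h-c_k)^2\big)+o(\eta).
\]
Also, $z^k$ remains the unique maximizer in Definition \ref{def:trace} when $x$ is replaced by a nearby number. We can therefore fix $\eta$ so small that, for $s=0$ and every $k$, the problem
\begin{equation}\label{eq:V}
V_k^s=\max_{h,\ z\in\prod L_l}\Big[v^s(x_h)+\sum_{l\neq i,j}v_l(z_l)-C(x_h,a_k,z)\Big]
\end{equation}
has the unique solution $h=k$, $z=z^k$. Put $d_k^s=V_{k-1}^s-V_k^s$ for $k=1,2,3$. Then $d_k^0>0$, because $C$ is strictly increasing in $q_j$.

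Fix $0<\varepsilon<\min\{1,d_1^0,d_2^0,d_3^0\}$, and let
\[
(\delta_0,\delta_1,\delta_2,\delta_3)=\kappa\,(0,\ \varepsilon,\ 3,\ 3-\sigma\varepsilon),\qquad v^1(x_k)=v^0(x_k)+\gamma\delta_k .
\]
Here $0<\gamma<\varepsilon/12$ is so small that $v^1$ is strictly increasing in the level, and that \eqref{eq:V} has the same unique solution for $s=1$. Then
\begin{equation}\label{eq:d}
d_k^1=d_k^0-\gamma(\delta_k-\delta_{k-1}),\qquad |d_k^1-d_k^0|<\varepsilon/4 .
\end{equation}
Buyer $i$ has two quasilinear preferences, indexed by $s\in\{0,1\}$, whose values on her levels are $v^s$ up to an additive constant. We take both outer step values to be larger for $s=1$ than for $s=0$.

\medskip
\noindent\textbf{Step 2: Buyer $j$.} Her levels are $a_0,\ldots,a_3$, and her preferences are indexed by $\theta\in[0,3]$. Let $g(y)=\max\{-1,\min\{1,y\}\}$ for $y\in[-\infty,\infty]$. For $k=1,2,3$ let $\varphi_k:[0,3]\to[-\infty,\infty]$ be continuous and non-decreasing, equal to $-\infty$ for $\theta\leq k-1$ and to $+\infty$ for $\theta\geq k$. Let $\sigma_1=\sigma_2=1$ and $\sigma_3=\sigma$. The value of the step from $a_{k-1}$ to $a_k$ is
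\[
w_k(\theta,t)=d_k^0+\varepsilon\Big[g\big(\varphi_k(\theta)-\sigma_kt\big)+\frac{\theta}{12}\Big].
\]
This function is positive, bounded, continuous in $(\theta,t)$ and strictly increasing in $\theta$. Since $\varepsilon<1$, the sum $t+w_k(\theta,t)$ is strictly increasing in $t$. We take the two outer step values to be continuous and strictly increasing in $\theta$. By Lemma \ref{lem:step}, the domain of $j$ is single-crossing, and it is normal if $\sigma=1$. By \eqref{eq:d}, for both values of $s$ and all $t$,
\begin{equation}\label{eq:sign}
w_k(\theta,t)<d_k^s\ \text{ if }\theta\leq k-1,\qquad w_k(\theta,t)>d_k^s\ \text{ if }\theta\geq k.
\end{equation}

Suppose that $F$ is efficient and strategy-proof on these domains. We write profiles as $(s,\theta)$ and derive a contradiction in Steps 3 to 5.

\medskip
\noindent\textbf{Step 3: The quantities.} By Lemmas \ref{lem:eff} and \ref{lem:step}(c), every buyer receives one of her levels. By \eqref{eq:V}, if $j$ receives $a_k$, then $i$ receives $x_k$. Let $W_j$ be the indifference curve of $j$ through her bundle. Up to a constant, the largest surplus with $q_j=a_k$ and the other buyers at their levels is $W_j(a_k)+V_k^s$. When we pass from $k-1$ to $k$, this number changes by
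\begin{equation}\label{eq:incr}
w_k\big(\theta,W_j(a_{k-1})\big)-d_k^s .
\end{equation}
By \eqref{eq:sign}, buyer $j$ receives $a_k$ if $\theta=k$, and she receives $a_{k-1}$ or $a_k$ if $\theta\in[k-1,k]$.

\medskip
\noindent\textbf{Step 4: The payments of $j$.} By strategy-proofness, for given $s$ buyer $j$ pays the same amount $T_k^s$ whenever she receives $a_k$. Fix $s$ and $k\geq1$, and omit the superscript $s$. Let $\Theta^-$ and $\Theta^+$ be the sets of $\theta\in[k-1,k]$ at which she receives $a_{k-1}$ and $a_k$ respectively.

On $\Theta^-$, strategy-proofness and \eqref{eq:incr} give
\begin{equation}\label{eq:minus}
w_k(\theta,T_{k-1})\leq T_k-T_{k-1},\qquad w_k(\theta,T_{k-1})\leq d_k .
\end{equation}
On $\Theta^+$, efficiency gives $T_k-W_j(a_{k-1})\geq d_k$. The increasing map $t\mapsto t+w_k(\theta,t)$ sends $W_j(a_{k-1})$ to $T_k$, so it sends $T_k-d_k$ to at least $T_k$. Together with strategy-proofness, this gives on $\Theta^+$
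\begin{equation}\label{eq:plus}
w_k(\theta,T_{k-1})\geq T_k-T_{k-1},\qquad w_k(\theta,T_k-d_k)\geq d_k .
\end{equation}
Both sets are non-empty and their union is an interval, so their closures have a common point $\theta_k$. All four inequalities hold at $\theta_k$. Thus $T_k-T_{k-1}=w_k(\theta_k,T_{k-1})\leq d_k$. Further, the strictly increasing map $t\mapsto t+w_k(\theta_k,t)$ sends $T_{k-1}$ to $T_k$, and it sends $T_k-d_k$ to at least $T_k$. So $T_{k-1}\leq T_k-d_k$. Restoring the superscript, we have
\begin{equation}\label{eq:price}
T_k^s-T_{k-1}^s=d_k^s=w_k(\theta_k^s,T_{k-1}^s).
\end{equation}
Since $w_k$ is strictly increasing in $\theta$, \eqref{eq:minus} and \eqref{eq:plus} show that within $[k-1,k]$ buyer $j$ receives $a_{k-1}$ if $\theta<\theta_k^s$, and $a_k$ if $\theta>\theta_k^s$. Put $H=(T_0^1-T_0^0)/\gamma$. By \eqref{eq:d} and \eqref{eq:price},
\begin{equation}\label{eq:fee}
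T_k^1-T_k^0=\gamma(H-\delta_k),\qquad k=0,1,2,3.
\end{equation}

\medskip
\noindent\textbf{Step 5: The incentives of $i$.} Suppose that $i$ receives $x_h$ at $(0,\theta)$ and $x_{h'}$ at $(1,\theta)$. Adding her two incentive constraints gives $\delta_{h'}\geq\delta_h$.

Let $k\in\{1,3\}$, and write $\delta_k-\delta_{k-1}=e_k\varepsilon$. Thus $e_1=\kappa$ and $e_3=-\kappa\sigma$. If $e_k(\theta_k^0-\theta_k^1)<0$, then any $\theta$ strictly between the two thresholds violates the inequality just obtained. Hence $e_k(\theta_k^0-\theta_k^1)\geq0$, and by \eqref{eq:price}
\begin{equation}\label{eq:ic}
e_k\big[w_k(\theta_k^0,T_{k-1}^1)-d_k^1\big]\geq0 .
\end{equation}
Let $y=\varphi_k(\theta_k^0)-\sigma_kT_{k-1}^0$. By \eqref{eq:price} with $s=0$, $g(y)=-\theta_k^0/12$. Therefore $y=g(y)$ and $|y|\leq1/4$. Substitute \eqref{eq:d} and \eqref{eq:fee} in \eqref{eq:ic} and divide by $\varepsilon$. Since $g$ is odd, we obtain
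\[
g\big(e_ky-\gamma\,e_k\sigma_k(H-\delta_{k-1})\big)\geq e_ky-\gamma .
\]
The right side lies in $]-1,1[$. Hence the argument of $g$ is at least $e_ky-\gamma$, that is,
\[
e_k\sigma_k(H-\delta_{k-1})\leq1 .
\]
For $k=1$ this says $\kappa H\leq1$. For $k=3$ it says $3-\kappa H\leq 1$. These two inequalities contradict each other. So for either value of $\sigma$ no mechanism on our domains is efficient and strategy-proof.

\medskip
\noindent\textbf{Step 6: The choice of $\sigma$.} By Lemma \ref{lem:step}(b), the domain of $i$ is single-crossing if the numbers $\delta_k$ are ordered in the same way as the levels $x_k=x-\eta c_k$.

In case (b) we have $\kappa x_0<\kappa x_1<\kappa x_2<\kappa x_3$. With $\sigma=-1$ the numbers $\delta_k$ have this order, so all domains are single-crossing. With $\sigma=1$ all domains are normal. This proves (b).

In case (a) we have $\kappa x_0<\kappa x_1<\kappa x_3<\kappa x_2$. With $\sigma=1$ the numbers $\delta_k$ have this order. So all domains are normal and single-crossing, and only $j$ has non-quasilinear preferences. It remains to enlarge the domains to rich ones, since a mechanism on larger domains restricts to a mechanism on ours.

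For buyer $i$, add the step preferences whose step values are convex combinations of those of her two preferences. The lowest and the highest preference of every buyer are quasilinear. For $j$ this holds because each $\varphi_k$ is infinite at $\theta=0$ and $\theta=3$. For every buyer, add the preferences obtained by multiplying all step values of her lowest preference by a factor in $]0,1[$, or those of her highest preference by a factor in $]1,\infty[$. The added preferences are quasilinear, and each domain remains single-crossing by Lemma \ref{lem:step}(b). Each domain is now a family indexed by an interval. For $q<q'$, the number $W(R,(t,q),q')-t$ varies continuously along the family, and it tends to $0$ and to $\infty$ at the two ends. By the intermediate value theorem the domains are rich. This proves (a). \qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:reversal}:} Let $C$ be smooth and non-degenerate, and let it have no reversal. Form the graph on $N$ in which $i$ and $j$ are adjacent if $C_{ij}$ is not identically zero. Let $O$ be the set of interior points of $[0,1]^n$ at which $C_{ij}\neq0$ for all edges $ij$. By non-degeneracy $O$ is open and dense. At $p\in O$ give the edge $ij$ the sign of $-C_{ij}(p)$. The sign of a cycle is the product of the signs of its edges.

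\medskip
\noindent\textbf{Step 1: If $p,p'\in O$ differ only in coordinate $j$, then each edge $ij$ has the same sign at $p$ and $p'$.} Otherwise the continuous function $f(a)=C_i(p_i,a,p_{-ij})$ is not monotone on $]0,1[$. Then there are $\kappa\in\{-1,1\}$ and points $a_0<a_2<a'$ in $]0,1[$ with
\[
\kappa f(a_2)<\min\{\kappa f(a_0),\kappa f(a')\}.
\]
By the intermediate value theorem there are $a_1\in\,]a_0,a_2[$ and $a_3\in\,]a_2,a'[$ with $\kappa f(a_0)>\kappa f(a_1)>\kappa f(a_3)>\kappa f(a_2)$. With $x=p_i$ and $L_l=\{p_l\}$ this is a reversal, a contradiction.

\medskip
\noindent\textbf{Step 2: At every $p\in O$, every cycle is positive.} Suppose not, and take a shortest negative cycle. It has no chord, since a chord would split it into two shorter cycles of which one is negative. Label its vertices in order as $j,1,\ldots,r,i$, where $r\geq1$ and $i$ is adjacent to $j$. All points considered in this step lie in a box around $p$ that is contained in $O$. The signs of the edges are constant on this box.

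Let $\tau_h$ be the product of the signs along the path $j,1,\ldots,h$, and let $\kappa$ be the sign of the edge $ij$. On the box we have
\begin{equation}\label{eq:cycle}
-\tau_1C_{j1}>0,\qquad-\tau_h\tau_{h+1}C_{h,h+1}>0\ \ (h<r),\qquad\kappa C_{ij}<0,\qquad\kappa\tau_rC_{ir}>0 .
\end{equation}
The last inequality holds because the cycle is negative.

Let $x=p_i$. For small $\eta>0$ let $L_h=\{p_h,p_h+\tau_h\eta\}$ for $h=1,\ldots,r$, and let $L_l=\{p_l\}$ for buyers outside the cycle. For $\beta\in\{0,1\}^r$ let $z(\beta)$ be the point of $\prod L_l$ with coordinates $p_h+\tau_h\eta\beta_h$, $h=1,\ldots,r$. Write $-C(x,p_j,z(\beta))$ as a multilinear polynomial in $\beta$. Since the cycle has no chord, no monomial contains two non-consecutive indices. By \eqref{eq:cycle}, the coefficient $J_h$ of $\beta_h\beta_{h+1}$ is positive, and $J_h=O(\eta^2)$. Using $2\beta_h\beta_{h+1}=\beta_h+\beta_{h+1}-(\beta_h-\beta_{h+1})^2$, we get
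\[
-C(x,p_j,z(\beta))=-C(p)-\sum_{h=1}^r\mu_h\beta_h-\frac12\sum_{h<r}J_h(\beta_h-\beta_{h+1})^2,
\]
where $\mu_h=\tau_h\eta\,C_h(p)+O(\eta^2)$. Define $v_h(p_h)=0$ and $v_h(p_h+\tau_h\eta)=\mu_h$, and let $v_l=0$ outside the cycle. Since $C_h(p)>0$, each $v_h$ is strictly increasing when $\eta$ is small.

The objective in Definition \ref{def:trace} at $q_j=a$ is
\[
\Gamma(a,\beta)=\sum_h\mu_h\beta_h-C(x,a,z(\beta)).
\]
At $a=p_j$ its maximizers are exactly $\mathbf 0=(0,\ldots,0)$ and $\mathbf 1=(1,\ldots,1)$. Among $1,\ldots,r$ only buyer $1$ is adjacent to $j$. Hence $\partial\Gamma/\partial a$ depends on $\beta$ only through $\beta_1$, and by \eqref{eq:cycle} it is strictly larger when $\beta_1=1$. It follows that $\mathbf 0$ is the unique maximizer for $a<p_j$, and $\mathbf 1$ is the unique maximizer for $a>p_j$.

Put $f_0(a)=\kappa C_i(x,a,z(\mathbf0))$ and $f_1(a)=\kappa C_i(x,a,z(\mathbf 1))$. The function $f_0$ does not depend on $\eta$, and it is strictly decreasing by \eqref{eq:cycle}. Among $1,\ldots,r$ only buyer $r$ is adjacent to $i$, so \eqref{eq:cycle} also gives $f_1(p_j)>f_0(p_j)$. The difference tends to zero with $\eta$. Fix $a_0<a_1<p_j$, and then fix $\eta$ so small that in addition
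\[
f_0(a_0)>f_0(a_1)>f_1(p_j)>f_0(p_j).
\]
For $a_2<p_j<a_3$ close enough to $p_j$, we have $a_1<a_2$ and $f_0(a_0)>f_0(a_1)>f_1(a_3)>f_0(a_2)$. This is a reversal, a contradiction.

\medskip
\noindent\textbf{Step 3: Each edge has the same sign at all points of $O$.} First let $p,p'\in O$ differ only in coordinate $l$. Edges that contain $l$ keep their sign by Step 1. Let $ij$ be an edge that does not contain $l$. If $C_{il}$ is identically zero, then $C_i$ does not depend on $q_l$, and so neither does $C_{ij}$. The same holds if $C_{jl}$ is identically zero. Otherwise $i,j,l$ form a triangle. By Step 2 it is positive at both points, and its edges $il$ and $jl$ keep their sign. So $ij$ keeps its sign.

Now let $p,p'\in O$ be arbitrary. Pass from $p$ to $p'$ by changing one coordinate at a time. This gives finitely many interior points. Since $O$ is open and dense, there are arbitrarily small common translations that move all of them into $O$. A small translation does not change the signs at $p$ and $p'$. By the previous paragraph these signs agree.

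\medskip
\noindent\textbf{Step 4: The camps.} The theorem of \citet{Harary} states that if every cycle of a signed graph is positive, then the vertices can be divided into two sets, one possibly empty, such that an edge is negative exactly when it joins the two sets. Let $A$ and $B$ be such sets. On $O$ we have $C_{ij}\leq0$ for distinct buyers in the same set, and $C_{ij}\geq0$ for buyers in different sets. By continuity these inequalities hold on $[0,1]^n$. Thus $C$ has two camps. \qed

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor:object}:} For $n=1$ the cost is submodular. For $n=2$ the feasible set is a closed sublattice when $A=\{1\}$ and $B=\{2\}$. In both cases Theorem \ref{thm:exist} applies.

Let $n\geq3$ and $c(y)=y+(y-3/8)^3$, so that $c'\geq1$. The two-buyer cost $\widehat C(q_1,q_2)=c(q_1+q_2)$ is smooth. It has a reversal with $i=1$, $j=2$, $\kappa=1$, $x=1/4$ and $(a_0,a_1,a_2,a_3)=(1,2,4,5)/32$. Give buyers $1$ and $2$ the domains from Steps 1 and 2 of the proof of Lemma \ref{lem:gadget}, with $\sigma=1$. Give buyer $3$ the single preference $-c(1-q)-t$, and every further buyer the single preference $q/2-t$. All these domains are normal and single-crossing.

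Suppose that $F$ is efficient and strategy-proof for $C$. Since $c'\geq1$, efficiency requires $q_3=1-q_1-q_2$ and $q_l=0$ for $l>3$. Hence $(q_1,q_2)$ maximizes the two-buyer surplus for $\widehat C$ subject to $q_1+q_2\leq1$. By Lemma \ref{lem:step}(c), every unconstrained maximizer of this surplus has $q_1<1/4$ and $q_2<1/4$. So $(q_1,q_2)$ is also an unconstrained maximizer. Thus $(F_1,F_2)$ is efficient and strategy-proof for $\widehat C$. This contradicts Step 5 of the proof of Lemma \ref{lem:gadget}. \qed

\begin{thebibliography}{99}

\bibitem[Baisa(2016)]{BaisaWP} Baisa, B. (2016). Efficient multi-unit auctions for normal goods. Working paper, version of December 2016.

\bibitem[Baisa(2020)]{Baisa} Baisa, B. (2020). Efficient multiunit auctions for normal goods. \emph{Theoretical Economics} 15, 361--413.

\bibitem[Bergstrom and Cornes(1983)]{Bergstrom} Bergstrom, T. C. and R. C. Cornes (1983). Independence of allocative efficiency from distribution in the theory of public goods. \emph{Econometrica} 51, 1753--1765.

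\bibitem[Clarke(1971)]{Clarke} Clarke, E. H. (1971). Multipart pricing of public goods. \emph{Public Choice} 11, 17--33.

\bibitem[Demange and Gale(1985)]{Demange} Demange, G. and D. Gale (1985). The strategy structure of two-sided matching markets. \emph{Econometrica} 53, 873--888.

\bibitem[Dobzinski et al.(2012)]{DLN} Dobzinski, S., R. Lavi and N. Nisan (2012). Multi-unit auctions with budget limits. \emph{Games and Economic Behavior} 74, 486--503.

\bibitem[Goswami(2024)]{Goswami} Goswami, M. P. (2024). Optimal strategy-proof mechanisms on single-crossing domains. arXiv:2412.11113.

\bibitem[Groves(1973)]{Groves} Groves, T. (1973). Incentives in teams. \emph{Econometrica} 41, 617--631.

\bibitem[Hansen and Simeone(1986)]{Hansen} Hansen, P. and B. Simeone (1986). Unimodular functions. \emph{Discrete Applied Mathematics} 14, 269--281.

\bibitem[Harary(1953)]{Harary} Harary, F. (1953). On the notion of balance of a signed graph. \emph{Michigan Mathematical Journal} 2, 143--146.

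\bibitem[Holmstr\"om(1979)]{Holmstrom} Holmstr\"om, B. (1979). Groves' scheme on restricted domains. \emph{Econometrica} 47, 1137--1144.

\bibitem[Kazumura et al.(2020)]{KMS} Kazumura, T., D. Mishra and S. Serizawa (2020). Mechanism design without quasilinearity. \emph{Theoretical Economics} 15, 511--544.

\bibitem[Kazumura and Serizawa(2016)]{KS} Kazumura, T. and S. Serizawa (2016). Efficiency and strategy-proofness in object assignment problems with multi-demand preferences. \emph{Social Choice and Welfare} 47, 633--663.

\bibitem[Krishna and Perry(1998)]{Krishna} Krishna, V. and M. Perry (1998). Efficient mechanism design. Working paper.

\bibitem[Ma et al.(2018)]{Ma} Ma, H., R. Meir and D. C. Parkes (2018). Social choice with non quasi-linear utilities. arXiv:1804.02268.

\bibitem[Malik and Mishra(2020)]{Malik} Malik, K. and D. Mishra (2020). Pareto efficient combinatorial auctions: dichotomous preferences without quasilinearity. arXiv:2009.12114.

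\bibitem[Morimoto and Serizawa(2015)]{Morimoto} Morimoto, S. and S. Serizawa (2015). Strategy-proofness and efficiency with non-quasi-linear preferences: a characterization of minimum price Walrasian rule. \emph{Theoretical Economics} 10, 445--487.

\bibitem[Saitoh and Serizawa(2008)]{Saitoh} Saitoh, H. and S. Serizawa (2008). Vickrey allocation rule with income effect. \emph{Economic Theory} 35, 391--401.

\bibitem[Tian and Hu(2024)]{Tian} Tian, J. and J. Hu (2024). (Strong) implementability with transfer. Working paper.

\bibitem[Topkis(1978)]{Topkis} Topkis, D. M. (1978). Minimizing a submodular function on a lattice. \emph{Operations Research} 26, 305--321.

\bibitem[Vickrey(1961)]{Vickrey} Vickrey, W. (1961). Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance} 16, 8--37.

\end{thebibliography}

\end{document}
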